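\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}

\title{Multiparametric maximum closure on precedence forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Maximum Closure Problem} one selects a set of vertices of largest total value subject to precedence constraints. Dose, Furini and Locatelli solve its parametric version on directed forests in $\Oh(n\log n)$ time, provided that there is one parameter and that every vertex value decreases with it. We remove both restrictions. When the values are arbitrary affine functions of $d$ parameters, we prove that the optimal value has fewer than $6n^{\kappa d}$ affine pieces, where $\kappa=\log_2(4+2\sqrt2)<2.772$. For fixed $d$, a deterministic algorithm (\emph{Slice-and-Walk}, {\tt SaW}) computes them with $\Oh(n\log n+n\nu^{\kappa d})$ arithmetic operations, where $\nu$ counts the vertices whose value is not a decreasing function of the first parameter alone. The earlier setting is the case $\nu=0$. We construct instances with $\Omega(n\nu^{\gamma d-1})$ pieces, where $\gamma=\log_5 13>1.593$, so the coefficient of $d$ in the exponent is determined within a factor of $1.74$. For fixed $d$ we also obtain polynomial bounds and algorithms for series-parallel orders and for graphs of bounded treewidth. This answers Eppstein's question about polynomial bounds for more than one parameter on these classes.
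\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{Maximum Closure Problem} (MCP) with vertex values that depend affinely on several parameters. We begin by fixing the notation. Let $G=(V,A)$ be a directed graph with $n$ vertices. A set $S\subseteq V$ is a \emph{closure} if $i\in S$ and $(i,j)\in A$ imply $j\in S$. Each vertex $i$ has a profit $p_i\in\R$ and a weight vector $w_i\in\R^d$, with no sign restrictions. The \emph{value function} of the instance is
\begin{equation}\label{eq:phi}
\varphi(\lambda):=\max_{x\in\{0,1\}^V}\Big\{\sum_{i\in V}(p_i-\lambda\cdot w_i)\,x_i\ :\ x_i\le x_j,\ (i,j)\in A\Big\},\qquad \lambda\in\R^d .
\end{equation}
For example, the Lagrangian relaxation of $d$ resource constraints in a mine planning model has this form. Except in Section~\ref{sec:beyond}, $G$ is a \emph{directed forest}, that is, an arbitrary orientation of an undirected forest.

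\begin{definition}
A \emph{polyhedral function} is a maximum of finitely many affine functions on $\R^d$. Its \emph{regions} are the maximal full-dimensional convex sets on which it is affine. We write $N(f)$ for the number of regions of $f$.
\end{definition}

The \emph{multiparametric MCP} asks for a subdivision of $\R^d$ into full-dimensional convex polyhedra, called \emph{cells}, on each of which $\varphi$ is affine. Every cell is to be given by linear inequalities, together with an interior point and the affine expression of $\varphi$. A closure that is optimal at an interior point of a cell is optimal on the whole cell, and on a forest dynamic programming finds one in $\Oh(n)$ time. In algorithmic statements the input is integral, and time means the number of elementary steps, with arithmetic operations and comparisons at unit cost. Constants in $\Oh(\cdot)$ and $\Omega(\cdot)$ may depend on $d$.

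\begin{definition}
A vertex $i$ is \emph{regular} if $w_i$ is a positive multiple of $(1,0,\ldots,0)$, and \emph{irregular} otherwise. The number of irregular vertices is denoted by $\nu$.
\end{definition}

Instances with $\nu=0$ depend on $\lambda_1$ only, and their optimal closures are nested. They are covered by the main result of Dose, Furini and Locatelli.

\begin{theorem}[\cite{DFL26}]\label{thm:rac}
On a directed forest with $d=1$ and positive weights, $\varphi$ has at most $n$ breakpoints, and the Rake-and-Compress algorithm {\tt RaC} computes $\varphi$ and the nested optimal closures in $\Oh(n\log n)$ time.
\end{theorem}

Nestedness is lost when a second parameter or a negative weight is allowed. The main difficulty is then to bound the size of the answer.

\subsection{Related work}

For one parameter and positive weights, besides \cite{DFL26}, Kolmogorov, Pock and Rol\'inek \cite{KPR16} solve the closely related total variation problem on a tree in $\Oh(n\log n)$ time. For one parameter and arbitrary signs, Fern\'andez-Baca and Slutzki \cite{FS94} prove polynomial bounds for a wide family of problems on graphs of bounded treewidth.

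The work nearest to ours is that of Eppstein \cite{Epp18}. For $d=1$ and arbitrary signs, he solves the parametric closure problem in $\Oh(n\log n)$ time on series-parallel orders, in $\Oh(n^2\log n)$ time on directed trees, and in polynomial time when the treewidth is bounded. He leaves open whether polynomial bounds hold for these classes with more than one parameter \cite[Section 1.4]{Epp18}. He also identifies the missing ingredient, namely a polynomial bound, in fixed dimension above two, for polytopes built by mixing Minkowski sums and convex hulls of unions \cite[Section 2]{Epp18}. The obstacle is that $N(f+g)\le N(f)+N(g)$ for $d=1$, whereas $N(f+g)$ can equal $N(f)N(g)$ for $d\ge2$. For multiparametric shortest paths, quasi-polynomial bounds are given in \cite{GR19,BFP22}. If the weights are integers of absolute value at most $U$, then counting gradients gives $N(\varphi)\le(2nU+1)^d$, which is only pseudo-polynomial. We know of no earlier polynomial bound for forests, even for $d=2$ and positive weight vectors.

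Our proofs use several known ideas. Weibel \cite{Wei12} bounds the complexity of a Minkowski sum of many polytopes through its partial sums with few terms. We need a sampling version of this principle, in the manner of Clarkson and Shor \cite{CS89}, and we prove it with the lexicographic argument used for the fractional Helly theorem \cite[Section 8.1]{Mat02}. Branching on separators is the method of \cite{FS94,Epp18}, and the splitting of formulas goes back to Brent \cite{Bre74}. Clusters with at most two boundary vertices are used in \cite{AHLT05,DFL26}. Exploring regions through their facets is classical in multiparametric linear programming \cite{GN72}. Our lower bound iterates an oscillating function, as Telgarsky \cite{Tel16} does for neural networks.

\subsection{Statement of contributions}

Throughout, $\kappa:=\log_2(4+2\sqrt2)<2.772$ and $\gamma:=\log_5 13>1.593$.

In Section~\ref{sec:count} we prove that
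\[
N(\varphi)<6\,n^{\kappa d}
\]
on every directed forest, for every $d$ and all real data (Theorem~\ref{thm:count}). The proof alternates between branching at a centroid and deleting components at random. Branching doubles the count for each component that is split. A round of deletions costs a factor that depends on $d$ but not on the number of components, and it leaves few components to be split.

In Section~\ref{sec:alg} we present the algorithm {\tt SaW}. For fixed $d$ it solves the multiparametric MCP on directed forests in time
\[
\Oh\big(n\log n+n\,\nu^{\kappa d}\big)
\]
(Theorem~\ref{thm:main}). This extends Theorem~\ref{thm:rac}, which the algorithm applies to the regular parts of the forest. The time is always polynomial, it is $n^{1+o(1)}$ if $\nu=n^{o(1)}$, and it remains $\Oh(n\log n)$ if $\nu^{\kappa d}=\Oh(\log n)$.

In Section~\ref{sec:lower} we construct, for $1\le\nu\le n$, instances with $\Omega(n\nu^{\gamma d-1})$ regions. For $d\ge2$ there can be $\Omega(n^{\gamma(d-1)+1})$ regions even if all weight vectors are positive. Thus the linear bound of Theorem~\ref{thm:rac} does not generalize to $\Oh(n^d)$.

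In Section~\ref{sec:beyond} we treat graphs of bounded treewidth, also with finite arc capacities, as well as series-parallel orders and Eppstein's question about polytopes.

\section{Counting the regions of the value function on directed forests}\label{sec:count}

\subsection{Notation and definitions}

We use two elementary facts. The first holds because every affine piece of a maximum is a piece of one of its arguments. The second holds because a sum of convex functions is affine on a convex set only if every term is.

\begin{observation}\label{obs:basic}
Let $f_1,\ldots,f_q$ be polyhedral functions.
\begin{enumerate}
\item[(i)] $N(\max_i f_i)\le\sum_i N(f_i)$.
\item[(ii)] The regions of $\sum_i f_i$ are the sets $R_1\cap\cdots\cap R_q$, where $R_i$ is a region of $f_i$ and the interiors of $R_1,\ldots,R_q$ have a common point. Different tuples give different regions.
\end{enumerate}
\end{observation}

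It is convenient to work with a family of problems that is closed under fixing variables.

\begin{definition}
A \emph{binary model} on an undirected graph has a variable $x_i\in\{0,1\}$ and a table $\theta_i(x_i)$ for each vertex, and a table $\theta_{ij}(x_i,x_j)$ for each edge. Every table entry is an affine function of $\lambda$ or the constant $-\infty$. The \emph{value function} of the model is the maximum over $x$ of the sum of all tables. The model is \emph{feasible} if this maximum is finite, a property that does not depend on $\lambda$.
\end{definition}

Problem \eqref{eq:phi} is a feasible binary model, with $\theta_{ij}(1,0)=-\infty$ for $(i,j)\in A$ and all other edge entries zero.

\begin{definition}\label{def:split}
Fix an integer $a\ge2$. Affine functions are \emph{$(a,0)$-splittable}. For an integer $m\ge1$, a function is \emph{$(a,m)$-splittable} if it is the maximum of at most $a$ functions, each of which is a finite sum $\sum_j g_j$ of $(a,m_j)$-splittable functions $g_j$ with
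\[
m_j\le m/2\quad\text{for all }j,\qquad\qquad \sum_j m_j\le m .
\]
\end{definition}

An $(a,m)$-splittable function is polyhedral, and it is $(a,m')$-splittable for every $m'\ge m$.

\begin{proposition}\label{prop:forest}
The value function of a feasible binary model on a forest with $m$ vertices is $(2,m)$-splittable.
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $v$ be a centroid of a largest tree of the forest. After removing $v$, every component has at most $m/2$ vertices. Fix a feasible value of $x_v$, and absorb the table of each edge $vj$ into the table of $j$. The optimum is then $\theta_v(x_v)$ plus the value functions of feasible models on the components. The value function is the maximum of at most two such sums.
\end{proof}

\subsection{Deleting terms at random}

\begin{lemma}\label{lem:sample}
Let $f_1,\ldots,f_q$ be polyhedral functions on $\R^d$, and let $I$ contain each index independently with probability $\pi\in(0,1]$. Then
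\[
N\Big(\sum_{i=1}^q f_i\Big)\ \le\ \pi^{-d}\;\mathbb E\Big[N\Big(\sum_{i\in I}f_i\Big)\Big].
\]
\end{lemma}

\begin{proof}
We may assume $q\ge1$. Let $\mathcal T$ be the set of tuples in Observation~\ref{obs:basic}(ii). For each tuple choose a \emph{witness}, that is, a point interior to all its members. For a region $R$ of some $f_i$, let $\widehat R$ be the convex hull of the witnesses interior to $R$. This is a compact convex subset of the interior of $R$.

Let $\tau=(R_1,\ldots,R_q)\in\mathcal T$. The set $\bigcap_i\widehat R_i$ contains the witness of $\tau$, so it has a lexicographically smallest point $z_\tau$. This point is interior to every $R_i$, and therefore it determines $\tau$.

The set $H$ of points lexicographically smaller than $z_\tau$ is convex and nonempty, and the sets $H,\widehat R_1,\ldots,\widehat R_q$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. This subfamily includes $H$, because all other sets contain $z_\tau$. Hence there is a nonempty set $B_\tau$ of at most $d$ indices with $H\cap\bigcap_{i\in B_\tau}\widehat R_i=\emptyset$.

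If $I\supseteq B_\tau$, then $z_\tau$ is the lexicographically smallest point of $\bigcap_{i\in I}\widehat R_i$. Thus, for fixed $I$, the map $\tau\mapsto(R_i)_{i\in I}$ is injective on the tuples with $B_\tau\subseteq I$. Its values are tuples of regions whose interiors meet, so
\[
N\Big(\sum_{i\in I}f_i\Big)\ \ge\ \big|\{\tau\in\mathcal T: B_\tau\subseteq I\}\big| .
\]
Each event $B_\tau\subseteq I$ has probability at least $\pi^d$, and taking expectations completes the proof.
\end{proof}

\subsection{Main bound on the number of regions}

For $a\ge2$ we set
\[
u_a:=1+\sqrt{1-1/a},\qquad \kappa_a:=\log_2(2au_a),\qquad b_a:=au_a^2-1 .
\]
In particular $\kappa_2=\kappa$. We have $1<u_a<2$ and $\kappa_a>2$. The identity $au_a^2=2au_a-1$ gives
\begin{equation}\label{eq:const}
b_a2^{-\kappa_a}=1-\frac1{au_a}=u_a-1 .
\end{equation}
These constants are chosen so that the following inequality holds.

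\begin{lemma}\label{lem:numeric}
If $\xi_1,\ldots,\xi_r\in[0,1/2]$ and $\sum_j\xi_j\le1$, then $a\prod_j(1+b_a\xi_j^{\kappa_a})\le1+b_a$.
\end{lemma}

\begin{proof}
Let $h(\xi)=\ln(1+b_a\xi^{\kappa_a})$. For $0<\xi\le1/2$, the number $z=b_a\xi^{\kappa_a}$ is smaller than $1$ by \eqref{eq:const}. Therefore
\[
\xi h'(\xi)=\frac{\kappa_a z}{1+z}\ge z\ge h(\xi),
\]
and $h(\xi)/\xi$ is nondecreasing on $(0,1/2]$. It follows that $h(\xi)\le2\xi\,h(1/2)=2\xi\ln u_a$. Hence the product is at most $u_a^2$, and $au_a^2=1+b_a$.
\end{proof}

The induction needs a statement about sums with any number of terms.

\begin{proposition}\label{prop:main}
Let $f_i$ be $(a,m_i)$-splittable for $i\in\{1,\ldots,q\}$, and let $M\ge1$ be an integer with $m_i\le M$ for all $i$. Then
\begin{equation}\label{eq:main}
N\Big(\sum_{i=1}^q f_i\Big)\ \le\ M^{\kappa_a d}\prod_{i=1}^q\Big(1+b_a\Big(\frac{m_i}{M}\Big)^{\kappa_a}\Big).
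\end{equation}
\end{proposition}

\begin{proof}
We use induction on $M$ and, for fixed $M$, on the number of indices with $m_i=M$.

Suppose first that there is no such index. If $M=1$, all terms are affine and both sides equal $1$. If $M\ge2$, we apply Lemma~\ref{lem:sample} with $\pi=((M-1)/M)^{\kappa_a}$, and we bound each partial sum by \eqref{eq:main} with $M-1$ in place of $M$. By independence,
\begin{align*}
N\Big(\sum_{i=1}^q f_i\Big)
&\le\pi^{-d}(M-1)^{\kappa_a d}\ \mathbb E\prod_{i\in I}\Big(1+b_a\Big(\frac{m_i}{M-1}\Big)^{\kappa_a}\Big)\\
&=M^{\kappa_a d}\prod_{i=1}^q\Big(1+\pi\, b_a\Big(\frac{m_i}{M-1}\Big)^{\kappa_a}\Big),
\end{align*}
and this is the right-hand side of \eqref{eq:main}.

Suppose now that, say, $m_1=M$. Expanding $f_1$ by Definition~\ref{def:split}, we write $\sum_i f_i$ as the maximum of at most $a$ functions of the form $\sum_j g_j+\sum_{i\ge2}f_i$. Here $g_j$ is $(a,m'_j)$-splittable, with $m'_j\le M/2$ and $\sum_j m'_j\le M$. The inner induction hypothesis applies to each of these sums. Together with Lemma~\ref{lem:numeric} for $\xi_j=m'_j/M$, it shows that each has at most
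\[
M^{\kappa_a d}\cdot\frac{1+b_a}{a}\cdot\prod_{i\ge2}\Big(1+b_a\Big(\frac{m_i}{M}\Big)^{\kappa_a}\Big)
\]
regions. Since $1+b_a$ is the factor of $f_1$ in \eqref{eq:main}, Observation~\ref{obs:basic}(i) gives the claim.
\end{proof}

Taking $q=1$, or using $1+z\le e^z$, we obtain the two forms needed later.

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $f$ is $(a,m)$-splittable and $m\ge1$, then $N(f)\le(1+b_a)\,m^{\kappa_a d}$.
\item[(ii)] If each $f_i$ is $(a,m_i)$-splittable and $M$ is a positive integer with $\sum_i m_i^{\kappa_a}\le M^{\kappa_a}$, then $N(\sum_i f_i)\le e^{b_a}M^{\kappa_a d}$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:count}
For all $n,d\ge1$, the value function of a feasible binary model on a forest with $n$ vertices has fewer than $6n^{\kappa d}$ regions. In particular, this holds for the function $\varphi$ of any directed forest with real profits and weight vectors.
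\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:forest} with Corollary~\ref{cor:main}(i), noting that $1+b_2=3+2\sqrt2<6$.
\end{proof}

\section{Slice-and-Walk ({\tt SaW}) algorithm for general forests}\label{sec:alg}

In this section $d$ is fixed. The algorithm has two phases. The slicing phase cuts the parameter space into $\Oh(n/\nu)$ slabs and replaces the instance, on each slab, by one with $\Oh(\nu)$ vertices. The walking phase solves each small instance by moving between neighboring regions.

\subsection{Slicing phase}

\begin{lemma}\label{lem:slice}
Let $\nu\ge1$. In $\Oh(n\log n)$ time one can subdivide $\R$ into $\Oh(n/\nu)$ closed intervals, and construct for each interval $J$ an instance on a directed forest $G_J$ with $\Oh(\nu)$ vertices and a piecewise affine function $h_J$ with fewer than $\nu$ breakpoints, with the following properties. The value function $\varphi_J$ of $G_J$ satisfies
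\[
\varphi(\lambda)=\varphi_J(\lambda)+h_J(\lambda_1)\qquad\text{whenever }\lambda_1\in J,
\]
and $h_J(\lambda_1)$ is affine on every region of $\varphi_J$.
\end{lemma}

\begin{proof}
Root each tree arbitrarily. Let $X$ consist of the irregular vertices and their lowest common ancestors, so that $|X|\le2\nu$ and $X$ is closed under taking lowest common ancestors. A component of $G-X$ has at most one neighbor above it. It also has at most one neighbor below it, since the lowest common ancestor of two such neighbors would lie in the component. In particular, at most $|X|$ components have two neighbors. We collect components with the same set of neighbors into a \emph{group} $C$, and we denote that set by $\partial C$. There are at most $2|X|+1$ groups, and a group with two neighbors is a single component.

For $\sigma\in\{0,1\}^{\partial C}$, let $f_C^\sigma$ be the optimal contribution of the vertices of $C$ when the variables of $\partial C$ are fixed to $\sigma$. If $\sigma$ is feasible, then removing the vertices forced by $\sigma$ leaves a closure problem on a forest of regular vertices. By Theorem~\ref{thm:rac}, $f_C^\sigma$ is a function of $\lambda_1$ with at most $|C|$ breakpoints, and all these functions are computed in $\Oh(n\log n)$ total time. We sort their breakpoints, with repetitions, into a list of length at most $4n$, and we cut $\R$ at every $\nu$-th entry. This gives $\Oh(n/\nu)$ intervals, each with fewer than $\nu$ entries in its interior.

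Fix an interval $J$. We keep the vertices of $X$ and the arcs between them, and we replace each group as follows, omitting the subscript $C$.
\begin{itemize}
\item If $\partial C=\emptyset$, the contribution of $C$ does not depend on $x$.
\item If $\partial C=\{i\}$, both states are feasible and the contribution is $f^0+(f^1-f^0)x_i$.
\item If $\partial C=\{i,j\}$ and the path through $C$ is directed from $i$ to $j$, then only the state $(x_i,x_j)=(1,0)$ is infeasible. We add the arc $(i,j)$. The contribution is
\[
f^{00}+(f^{11}-f^{01})x_i+(f^{01}-f^{00})x_j .
\]
\item If $\partial C=\{i,j\}$ and the path is directed in neither sense, all four states are feasible. Taking the union and the intersection of optimal solutions for the states $10$ and $01$ shows that $\Delta:=f^{11}+f^{00}-f^{10}-f^{01}\ge0$. We add a vertex $v$ with arcs $(v,i)$ and $(v,j)$. The contribution is the maximum, over the feasible values of $x_v$, of
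\[
f^{00}+(f^{10}-f^{00})x_i+(f^{01}-f^{00})x_j+\Delta\, x_v .
\]
\end{itemize}
The resulting graph is a forest with $\Oh(\nu)$ vertices. All terms that do not depend on $x$ are put into $h_J$.

On $J$, the coefficient of each variable is an affine function plus terms $\pm\max\{0,\ell\}$, where $\ell$ is affine in $\lambda_1$ and vanishes at a list entry interior to $J$. There are $\Oh(\nu)$ such terms in total. We replace each of them by a new leaf $y$, using
\[
x_i\max\{0,\ell\}=\max_{x_y\le x_i}\ell\,x_y,
\qquad
-x_i\max\{0,\ell\}=\max_{x_y\ge x_i}(-\ell\,x_y)-\max\{0,-\ell\},
\]
and we move the last term of the second identity into $h_J$. Finally, for each list entry $t$ interior to $J$, we add an isolated vertex of value $\lambda_1-t$ and subtract $\max\{0,\lambda_1-t\}$ from $h_J$. We extend $h_J$ affinely beyond $J$.

The required identity holds by construction. Every breakpoint $t$ of $h_J$ is a list entry interior to $J$, and because of the isolated vertices no region of $\varphi_J$ crosses the hyperplane $\lambda_1=t$. A sweep through the sorted list builds each pair $G_J,h_J$ in $\Oh(\nu)$ time.
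\end{proof}

\subsection{Walking phase}

We describe this phase for an arbitrary dynamic program.

\begin{definition}
A \emph{circuit} is an acyclic network whose inputs are affine functions on $\R^d$ and whose gates compute the sum or the maximum of two arguments. If $A_g$ and $B_g$ denote the arguments of a maximum gate $g$, we set
\[
\Psi:=\sum_g\max\{A_g,B_g\},\qquad
\Psi_\varepsilon:=\Psi+\sum_g\big(\max\{A_g+\varepsilon,B_g\}+\max\{A_g,B_g+\varepsilon\}\big).
\]
\end{definition}

The algorithm visits the regions of $\Psi$. The function $\Psi_\varepsilon$ serves only to count their facets. We use two results that hold in fixed dimension. A linear program with $L$ constraints can be solved in $\Oh(L)$ time \cite{Meg84}. The $r$ extreme points of a set of $L$ points can be found in $\Oh(Lr)$ time \cite{Cla94}; by polarity, the same bound holds for finding the $r\ge1$ facets of a full-dimensional polyhedron given by $L$ inequalities.

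\begin{lemma}\label{lem:walk}
Consider a circuit with $L$ nodes such that $N(\Psi_\varepsilon)\le K$ for all $\varepsilon>0$. Then $\Psi$ has at most $K$ regions, and every node computes an affine function on each of them. The regions, with their facets, an interior point and these affine functions, can be listed in $\Oh(LK)$ time.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:basic}(ii), the regions of $\Psi_\varepsilon$ refine those of $\Psi$, so $N(\Psi)\le K$. Let $R$ be a region of $\Psi$. Every maximum gate is affine on $R$, and hence so is every node. At a maximum gate $g$, one argument dominates the other throughout $R$. Let $\delta_g$ be the affine function that equals $|A_g-B_g|$ on $R$. At any point where all $\delta_g$ are nonnegative, induction along the circuit shows that every node keeps the affine expression it has on $R$. Thus
\begin{equation}\label{eq:region}
R=\{\lambda:\ \delta_g(\lambda)\ge0\text{ for every maximum gate }g\}.
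\end{equation}

We claim that there are at most $K$ pairs $(R,F)$ in which $F$ is a facet of the region $R$. For each pair fix a point $y_F$ in the relative interior of $F$. For small $\varepsilon$, choose a point $y_{R,F}$ interior to $R$ at distance at most $\varepsilon^2$ from $y_F$. It suffices to show that no region of $\Psi_\varepsilon$ contains two of the points $y_{R,F}$. This is clear for points interior to different regions of $\Psi$. Let $F\ne F'$ be facets of the same region $R$. By \eqref{eq:region}, some $\delta_g$ vanishes at $y_F$ and is positive at $y_{F'}$. For small $\varepsilon$ we then have $\delta_g(y_{R,F})<\varepsilon<\delta_g(y_{R,F'})$. On $R$, the two perturbed terms of $g$ add up to $A_g+B_g+\varepsilon+\max\{\delta_g,\varepsilon\}$, which is not affine on the segment between the two points. The claim follows.

The regions of $\Psi$ are the projections of the facets of its epigraph. Hence each facet of a region is shared with exactly one other region, and the resulting adjacency graph is connected. We search this graph. A first region is found by evaluating the circuit at $(\eta,\eta^2,\ldots,\eta^d)$ for a positive infinitesimal $\eta$, keeping an affine expression at each node and comparing values lexicographically. Given a region in the form \eqref{eq:region}, we compute an interior point and the facets. For each facet we find a relative interior point $y$ by linear programming, and we evaluate the circuit at $y+\eta c$, where $c$ is the outer normal. This point is interior to the neighboring region. Two arguments of a gate that tie there are identical on that region, so the evaluation returns its affine expressions.

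Visited regions are stored in a balanced search tree, with the gradient of $\Psi$ as the key. There are at most $2^L$ regions, so an access takes $\Oh(L)$ time. In total we spend $\Oh(L)$ time at the start and $\Oh(L)$ time for each pair $(R,F)$.
\end{proof}

To apply the lemma we need a small circuit in which few gates depend on large parts of the forest.

\begin{proposition}\label{prop:walk}
For a feasible binary model on a forest with $m$ vertices, a subdivision of $\R^d$ into $\Oh(m^{\kappa d})$ cells on which the value function is affine, each given by $\Oh(m)$ inequalities, can be computed in $\Oh(m^{\kappa d+1})$ time.
\end{proposition}

\begin{proof}
We join the trees by edges with zero tables. We then replace each vertex of degree above three by a path of copies, whose edge tables force equal values and of which only one keeps the vertex table. This preserves the value function and at most triples the number of vertices. So we may assume that the graph is a tree with $m$ vertices and maximum degree three.

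A \emph{cluster} is a connected vertex set $C$ with at most two edges leaving it, and $\partial C$ is the set of outer endpoints of these edges. We decompose the tree recursively, starting from the whole vertex set. Let $c$ be a centroid of the current cluster $C$. If at most one edge leaves $C$, let $v=c$. Otherwise let $v$ be the vertex nearest to $c$ on the path between the inner endpoints of the two edges. The components of $C-v$ are clusters, and we call them the \emph{children} of $C$.

A child that does not contain $c$ has at most $|C|/2$ vertices. A child that contains $c$ has a single leaving edge, so its own children have at most $|C|/2$ vertices. Sizes therefore halve every two levels. There are $m$ clusters, they are found in $\Oh(m\log m)$ time, and
\begin{equation}\label{eq:sizes}
\sum_C|C|^\kappa=\sum_{i}\sum_{C\ni i}|C|^{\kappa-1}\le m\cdot2\sum_{j\ge0}(m/2^j)^{\kappa-1}\le4m^\kappa .
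\end{equation}

For $\sigma\in\{0,1\}^{\partial C}$, let $f_C^\sigma$ be the maximum of the sum of all tables involving a vertex of $C$, with the variables of $\partial C$ fixed to $\sigma$. Then
\begin{equation}\label{eq:dp}
f_C^\sigma=\max_{s\in\{0,1\}}\Big\{\theta_v(s)+\sum_{j\in\partial C\text{ adjacent to }v}\theta_{vj}(s,\sigma_j)+\sum_{C'\text{ child of }C}f_{C'}^{(\sigma,s)}\Big\},
\end{equation}
where $(\sigma,s)$ is restricted to $\partial C'$. After the alternatives equal to $-\infty$ are discarded, \eqref{eq:dp} is a circuit with $\Oh(m)$ nodes that computes the value function.

Each cluster accounts for at most four maximum gates, and hence for at most twelve terms of $\Psi_\varepsilon$. Each such term is the value function of a feasible binary model on $C$, because adding $\varepsilon$ to an argument only changes one entry of $\theta_v$. By Proposition~\ref{prop:forest} it is $(2,|C|)$-splittable. By \eqref{eq:sizes} and $48<5^\kappa$, Corollary~\ref{cor:main}(ii) applies with $M=5m$ and gives $N(\Psi_\varepsilon)=\Oh(m^{\kappa d})$. Lemma~\ref{lem:walk} completes the proof.
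\end{proof}

\subsection{Complexity of the algorithm}

The two phases are combined in Algorithm~\ref{alg:saw}.

\begin{algorithm}[htbp]
\caption{Algorithm {\tt SaW} for the multiparametric MCP on a forest}\label{alg:saw}
\begin{algorithmic}[1]
\State \textbf{input} a directed forest $G$, profits $p_i$, weight vectors $w_i$
\If{$\nu=0$}
\State \Return the slabs determined by the breakpoints computed by {\tt RaC}
\EndIf
\State Compute the triples $(J,G_J,h_J)$ of Lemma~\ref{lem:slice}
\For{each interval $J$}
\State Compute the cells of Proposition~\ref{prop:walk} for $G_J$
\For{each cell $R$ such that $R\cap\{\lambda:\lambda_1\in J\}$ is full-dimensional}
\State Output this intersection, an interior point, and the expression of $\varphi_J+h_J$ on it
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d$ be fixed. On a directed forest with $n$ vertices, of which $\nu$ are irregular, {\tt SaW} solves the multiparametric MCP in $\Oh(n\log n+n\nu^{\kappa d})$ time, and it returns $\Oh\big(n(\nu+1)^{\kappa d-1}\big)$ cells.
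\end{theorem}

\begin{proof}
For $\nu=0$ this is Theorem~\ref{thm:rac}. Let $\nu\ge1$. Each cell computed for $G_J$ lies in a region of $\varphi_J$. By Lemma~\ref{lem:slice}, the returned cells therefore subdivide $\R^d$, and $\varphi$ is affine on each of them. The slicing phase takes $\Oh(n\log n)$ time and produces $\Oh(n/\nu)$ intervals. For each interval, Proposition~\ref{prop:walk} gives $\Oh(\nu^{\kappa d})$ cells in $\Oh(\nu^{\kappa d+1})$ time. Intersecting a cell with the slab, finding an interior point and evaluating $h_J$ take $\Oh(\nu)$ time per cell. Summing over the intervals gives both bounds.
\end{proof}

\begin{remark}
For $d=1$ the walking phase should be replaced by the algorithm of \cite{Epp18} for directed trees, which is faster. Lemma~\ref{lem:slice} then gives time $\Oh(n\log n+n\nu\log(\nu+1))$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We first consider a single parameter $t$. The \emph{message} of a rooted directed tree is $\varphi^1-\varphi^0$, where $\varphi^s$ is the optimum with the root variable fixed to $s$. As in \cite{KPR16}, the messages $\mu_i$ of the subtrees satisfy a clipping recurrence:
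\begin{equation}\label{eq:message}
\mu_i(t)=p_i-tw_i+\sum_{\substack{j\text{ child of }i\\(j,i)\in A}}\max\{0,\mu_j(t)\}+\sum_{\substack{j\text{ child of }i\\(i,j)\in A}}\min\{0,\mu_j(t)\}.
\end{equation}
An affine function is the message of a single vertex. Messages are added by identifying the roots. A message is multiplied by a constant by scaling the data, and by reversing all arcs if the constant is negative. For $c>0$, the truncation of a message $\mu$ to the range $[0,c]$, namely
\[
[\mu]_c:=\max\{0,\ c+\min\{0,\mu-c\}\},
\]
is obtained with two additional vertices of weight zero.

\begin{observation}\label{obs:lower}
\leavevmode
\begin{enumerate}
\item[(i)] If the message has opposite signs at $t_0<t_1$, then $\varphi$ has a breakpoint in $(t_0,t_1)$.
\item[(ii)] For any $d$, a sufficiently small perturbation of the data does not decrease $N(\varphi)$.
\end{enumerate}
\end{observation}

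\begin{proof}
(i) For one of the two states $s$, we have $\varphi^s=\varphi$ near $t_0$ and $\varphi^s(t_1)<\varphi(t_1)$. If $\varphi$ were affine on $[t_0,t_1]$, convexity of $\varphi^s$ would give $\varphi^s(t_1)\ge\varphi(t_1)$.

(ii) Choose an interior point in each region. After a small perturbation, every closure that is optimal near such a point was optimal at that point before, so its gradient is close to the old one. Different points therefore still give different gradients.
\end{proof}

\begin{lemma}\label{lem:gadget}
There are integers $m_k=\Theta(5^k)$, with $m_0=1$, such that the following holds. For all $k\ge0$ and $s\ge1$, there is a one-parameter instance on a directed tree with rational data, $m_k(2s+1)$ vertices, at most $m_k$ nonpositive weights, and at least $2s\cdot13^k$ breakpoints.
\end{lemma}

\begin{proof}
Consider the function
\[
Q(t):=\big[\,2t-[6t-132]_{72}\,\big]_{40}+\big[\,66-3t+[\tfrac{21}4t-120]_{54}\,\big]_{18}+[2t-36]_{40},
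\]
in which $t$ occurs five times. It takes the following values.
\[
\begin{array}{c|cccccccccccccc}
t&0&16&18&20&22&23&24&32&33&34&36&38&40&56\\\hline
Q(t)&18&50&48&50&48&50&48&50&48&50&48&50&48&80
\end{array}
\]
We say that a continuous function makes $r$ \emph{sweeps} on an interval if it is alternately at most $0$ and at least $56$ at some $r+1$ successive points of the interval. By the table, $g:=28(Q-48)$ makes $13$ sweeps on $[0,56]$. During one sweep, a continuous function $h$ takes the fourteen tabulated values of $t$ in increasing or in decreasing order. Hence, if $h$ makes $r$ sweeps, then $g\circ h$ makes $13r$ sweeps.

Let $g_k$ be the $k$-fold iterate of $g$. By the rules above, a tree with message $g_{k+1}=g\circ g_k$ is obtained from five copies of a tree with message $g_k$ and a constant number of further vertices. So $g_k$ is the message of a tree $T_k$ with $m_k=\Theta(5^k)$ vertices.

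Next, let
\[
Z(t):=t+2\sum_{j=1}^s\big([4j-1-t]_2-2\big).
\]
This is the message of a tree with $2s+1$ vertices, in which only the root has a negative weight. At the points $-1,1,3,\ldots,4s+1$ it alternates between $-1$ and $1$, and it is affine in between. On the interval $[-1,4s-1]$ we thus have $-Z(t)=Z(t+2)$, and $h:=28+28Z$ makes $2s$ sweeps there.

In $T_k$ we replace the value $p_i-tw_i$ of every vertex by $p_i-h(t)w_i$. On the above interval this is a constant plus a nonnegative multiple of $Z(t)$ or of $Z(t+2)$. It is therefore realized by a tree rooted at $i$ with $2s+1$ vertices and at most one negative weight. By \eqref{eq:message}, the whole tree has message $g_k\circ h$ on the interval. After we subtract $28$ from the profit of the root, the message changes sign at least $2s\cdot13^k$ times, and Observation~\ref{obs:lower}(i) gives as many breakpoints. By Observation~\ref{obs:lower}(ii), the zero weights can be replaced by small positive rationals.
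\end{proof}

\begin{theorem}\label{thm:lower}
Let $d$ be fixed.
\begin{enumerate}
\item[(i)] For $1\le\nu\le n$, there is a directed forest with integer data, at most $n$ vertices and at most $\nu$ irregular vertices, for which $N(\varphi)=\Omega(n\nu^{\gamma d-1})$.
\item[(ii)] For $d\ge2$, there is a directed forest with integer data, at most $n$ vertices and all entries of all weight vectors positive, for which $N(\varphi)=\Omega(n^{\gamma(d-1)+1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to give rational data, which can then be scaled.

(i) If $\nu<6d$, we take $n$ isolated regular vertices with distinct breakpoints. Otherwise let $k$ be largest with $m_k\le\nu/(6d)$, so that $13^k=\Omega(\nu^\gamma)$. We take $d$ disjoint trees from Lemma~\ref{lem:gadget}, the $j$-th depending on $\lambda_j$ only, with $s=\lfloor n/\nu\rfloor$ for the first tree and $s=1$ for the others. There are at most $n$ vertices, and at most $3dm_k\le\nu$ of them are irregular. The numbers of regions of the $d$ trees multiply, so $N(\varphi)\ge\lfloor n/\nu\rfloor\,13^{kd}$.

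(ii) By (i), there is an instance in the parameters $\lambda_2,\ldots,\lambda_d$ with at most $n/2$ vertices and $K=\Omega(n^{\gamma(d-1)})$ regions. We give each of its vertices weight $1$ in a new parameter $\lambda_1$. By Observation~\ref{obs:lower}(ii), for small $\varepsilon>0$ the restriction of the value function to any hyperplane $\lambda_1=t$ with $0\le t\le n\varepsilon$ has at least $K$ regions. We add isolated vertices of values $j\varepsilon-\lambda_1$ for $1\le j\le n/2$. They create $\Omega(n)$ slabs, the interior of each of which meets at least $K$ regions, and no region meets the interiors of two slabs. Finally, we add a large multiple of the first entry of each weight vector to its other entries. This is an invertible linear change of the parameters, and it makes all entries positive.
\end{proof}

\section{Bounded treewidth and series-parallel orders}\label{sec:beyond}

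Corollary~\ref{cor:main} and Lemma~\ref{lem:walk} make no reference to forests. We record how they combine for a circuit that need not be balanced.

\begin{observation}\label{obs:generic}
Let $a$ and $d$ be fixed. If a circuit has $\Oh(n)$ nodes and every term of $\Psi_\varepsilon$ is $(a,\Oh(n))$-splittable, then the walk of Lemma~\ref{lem:walk} takes $\Oh(n^{(\kappa_a+1)d+1})$ time.
\end{observation}

\begin{proof}
Apply Corollary~\ref{cor:main}(ii) with $M=\Oh(n^{1+1/\kappa_a})$.
\end{proof}

\begin{theorem}\label{thm:tw}
The value function of a feasible binary model on a graph with $n\ge1$ vertices and treewidth at most $k$ has at most $2^{k+3}n^{(k+3)d}$ regions. For fixed $k$ and $d$ it can be computed in $\Oh(n^{(k+4)d+1})$ time.
\end{theorem}

\begin{proof}
A graph with $m$ vertices and treewidth at most $k$ has a set of at most $k+1$ vertices whose removal leaves components with at most $m/2$ vertices \cite{RS86}. Branching on this set, as in Proposition~\ref{prop:forest}, shows that the value function is $(a,n)$-splittable with $a=2^{k+1}$. Since $\kappa_a<k+3$ and $1+b_a<2^{k+3}$, the first claim follows from Corollary~\ref{cor:main}(i).

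For the second claim, we compute a tree decomposition of width $k$ in linear time \cite{Bod96} and eliminate the variables along it. This gives a circuit with $\Oh(n)$ nodes. Each maximum gate eliminates one variable, for fixed values of at most $k$ others, and it computes the value function of a binary model on a subgraph. Adding $\varepsilon$ to one argument only changes the table of the eliminated vertex. So Observation~\ref{obs:generic} applies.
\end{proof}

Binary models include the minimum cut problem with capacities affine in $\lambda$: an arc $(i,j)$ of capacity $c_{ij}$ corresponds to the entry $\theta_{ij}(1,0)=-c_{ij}$, and arcs at the terminals correspond to vertex tables. Theorems~\ref{thm:count} and~\ref{thm:tw} therefore also cover networks with finite capacities in which the non-terminal vertices induce a forest or a graph of bounded treewidth, respectively.

A \emph{formula} is a circuit that is a rooted tree.

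\begin{theorem}\label{thm:formula}
The function computed by a formula with $s$ leaves has at most $10s^{3.45d}$ regions. For fixed $d$ it can be computed in $\Oh(s^{4.45d+1})$ time.
\end{theorem}

\begin{proof}
We show by induction that the function is $(3,s)$-splittable. This is clear for $s=1$. For $s\ge2$, let $g$ be a lowest gate with more than $s/2$ leaves below it. Its two arguments $F_1,F_2$ have at most $s/2$ leaves each. As a function of the value $z$ of $g$, the formula equals $\max\{z+D,E\}$. Here $D$ is the sum of the side arguments of the addition gates above $g$, and $E$ is obtained by setting $z=-\infty$ and simplifying. Each of $D$ and $E$ is either absent or a formula that uses every leaf outside the subtree of $g$ at most once, and so has fewer than $s/2$ leaves. According to the type of $g$, the function is
\[
\max\{F_1+F_2+D,\ E\}\qquad\text{or}\qquad\max\{F_1+D,\ F_2+D,\ E\},
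\]
as Definition~\ref{def:split} requires.

We have $\kappa_3=\log_2(6+2\sqrt6)<3.45$ and $1+b_3=5+2\sqrt6<10$, so Corollary~\ref{cor:main}(i) gives the first claim. Every term of $\Psi_\varepsilon$ is a formula with at most $s+1$ leaves, so Observation~\ref{obs:generic} gives the second.
\end{proof}

\begin{corollary}\label{cor:sp}
\leavevmode
\begin{enumerate}
\item[(i)] On a series-parallel order with $n$ elements, $\varphi$ has at most $10(3n)^{3.45d}$ regions. For fixed $d$, given the decomposition tree, the multiparametric MCP can be solved in $\Oh(n^{4.45d+1})$ time.
\item[(ii)] A polytope in $\R^{d+1}$ described by an expression with $s$ leaves, whose leaves are points and whose operations are Minkowski sums and convex hulls of unions, has at most $20s^{3.45d}$ vertices.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) A single element has value function $\max\{0,p_i-\lambda\cdot w_i\}$. A parallel composition has value function $\varphi_1+\varphi_2$. A series composition in which the second part requires the first has value function $\max\{\varphi_1,\ell+\varphi_2\}$, where the affine function $\ell$ is the total value of the first part. This gives a formula with at most $3n$ leaves.

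(ii) The two operations act on support functions as the sum and the maximum. So the restriction of the support function to each of the hyperplanes $\{1\}\times\R^d$ and $\{-1\}\times\R^d$ is computed by a formula with $s$ leaves. The interior of the normal cone of every vertex meets one of the two hyperplanes, and different vertices give different affine pieces there.
\end{proof}

\section{Conclusion}

We have extended the parametric MCP on forests from one parameter and positive weights to any fixed number $d$ of parameters and arbitrary weights. The running time, $\Oh(n\log n+n\nu^{\kappa d})$, is that of \cite{DFL26} when $\nu=0$ and is polynomial in all cases. The counting argument uses only convexity and balanced splitting, which is why it also applies to bounded treewidth, to finite capacities and to series-parallel orders.

Our bounds do not match. The largest number of regions on forests lies between $\Omega(n^{1.593d})$ and $\Oh(n^{2.772d})$, and the exact exponent remains open. The upper bound does not use the lattice structure of closures, which may allow an improvement. It is also open whether the algorithm can be made output-sensitive with near-linear overhead, since the walk visits a refinement of the regions of $\varphi$ that may be much larger than the answer.

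\end{document}
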